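# On the Communication Complexity of Linear Speedup under the Polyak-Łojasiewicz Condition in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Jin (2019) showed that $N$ workers, each using $T$ stochastic gradients, can minimize a smooth non-convex function under the Polyak-Łojasiewicz (P-L) condition to error $O(1/(NT))$ with $O(\log T)$ communication rounds. Under the same assumptions, in dimension $m$ and with condition number $\kappa$, we reach this error with
$$O\Big(m\log\big(1+\tfrac{\log N}{m}\big)+\kappa\min\{m\log 2\kappa,\ \log N\}\Big)$$
rounds. For fixed $\kappa$, this is optimal for all $m$ and $N$. It is also optimal in $\kappa$, up to powers of $\log\kappa$, once $m$ and $\log N$ exceed a multiple of $\log^2\kappa$. For fixed $m$ and $\kappa$, the best speedup with $R$ rounds is $\Theta(N^{1-(m/(m+2))^R})$, and linear speedup takes $\log\log N/\log(1+2/m)+O(1)$ rounds. The lower bounds cover all randomized algorithms with arbitrary local steps.

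## 1 Introduction

We study the stochastic problem
$$\min_{x\in\mathbb R^m} f(x)=\mathbb E_{\zeta\sim\mathcal D}[F(x;\zeta)],\tag{1}$$
which $N$ workers access through a stochastic first-order oracle (SFO).

**Assumption 1.**
1. **Smoothness:** $\nabla f$ is $L$-Lipschitz.
2. **Oracle:** A call at $x$ uses a fresh sample and returns an unbiased estimate of $\nabla f(x)$ with mean squared error at most $\sigma^2$.

In an **$R$-round algorithm**, the workers share a random seed and a point $x_{\rm init}$ with $f(x_{\rm init})-f^*\le\Delta$, where $f^*=\min f$. Each worker makes at most $T$ calls in total. It chooses each query from the seed, the data exchanged so far, and its own earlier answers. Every round ends with an exchange, and the output is formed after the last one.

For objectives with P-L modulus $\mu$, Yu and Jin (2019, Theorem 1) run parallel SGD with exponentially growing batches. With tuned parameters, their leading error term has order $L\sigma^2/(\mu^2NT)$ and they use $O(\kappa\log T)$ rounds, where $\kappa=L/\mu$. Local SGD has linear speedup with $O((NT)^{1/3})$ rounds under the P-L condition (Haddadpour et al., 2019), and with $O(\kappa N)$ rounds under strong convexity (Spiridonoff et al., 2021). Running a local method first and minibatch SGD afterwards, as Hou et al. (2022) propose, leads to $O(\kappa\log N)$ rounds. We take this last count as the baseline to beat.

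In high dimension, Woodworth et al. (2021) settle the smooth convex case up to logarithms. Woodworth (2021) does the same for general non-convex objectives, so we do not revisit the second theorem of Yu and Jin. Yue et al. (2023) give an $\Omega(\kappa\log(1/\epsilon))$ lower bound for deterministic sequential P-L minimization in growing dimension.

The closest dimension-dependent work is that of Duchi et al. (2018). They treat convex objectives in a batched model, where all queries of a round are fixed in advance. Exponents of the form $1-(m/(m+2))^R$ come from their work, and $O(m\log\log(NT))$ batches nearly attain the sequential rate. Their algorithms need convexity, and their lower bounds do not allow local steps.

This leaves two questions: *Can non-convex P-L problems be solved with linear speedup in $o(\kappa\log N)$ rounds?* and *How does the optimal number of rounds depend on $N$, $m$ and $\kappa$ together?*

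**Our Contributions:** Write $\theta=m/(m+2)$. Theorem 1 attains speedup of order $N^{1-\theta^R}$ with $R$ rounds, with no logarithmic loss. Theorem 2 attains error $17L\sigma^2/(\mu^2NT)$ with the round count stated in the abstract. In fixed dimension, this replaces the product $\kappa\log N$ by the sum $\log\log N+\kappa\log2\kappa$. Each worker sends at most two vectors per round. Theorems 3 and 4 give lower bounds for the two terms of the count, even when messages are unrestricted.

Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Linear Speedup Under the P-L Condition

**Assumption 2.** For some $\mu\in(0,L]$ and all $x$, $\ \frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$.

Throughout this section, Assumptions 1–2 hold, $N\ge2$, $\beta=1-\frac1{2\kappa}$, and
$$T\ge32\kappa\log\big(N(e+\mu\Delta T/\sigma^2)\big).\tag{2}$$
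Thus $T$ need only be logarithmic in $N$. For the $1/(NT)$ term to dominate the bound of Yu and Jin, $T$ must be at least a power of $N$. We often use $\sum_{j\ge0}\beta^{cj}\le2\kappa/c$ for $0<c\le1$.

The first two lemmas are standard. The second is a version of the theorem of Yu and Jin.

**Lemma 1.** If $x^+=x-\nabla f(x)/L+e$, then $f(x^+)-f^*\le(1-\frac1\kappa)(f(x)-f^*)+\frac L2\|e\|^2$.

*Proof.* Smoothness gives $f(x^+)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2+\frac L2\|e\|^2$. Now apply Assumption 2. ∎

**Lemma 2.** Let $n$ workers take $J$ parallel SGD steps of size $1/L$ from $x$. Each uses batch size $\lceil T\beta^j/(8\kappa)\rceil$ in the step after which $j$ steps remain. Then each makes at most $T/4+J$ calls, and the expected error is at most
$$e^{-J/\kappa}(f(x)-f^*)+\frac{8\kappa\sigma^2}{\mu nT}.$$

*Proof.* The batch sizes sum to at most $T/4+J$. Unroll Lemma 1. Since $1-1/\kappa\le\beta^2$, the noise contributes at most $\sum_j\beta^{2j}\frac{4\kappa\sigma^2}{LnT\beta^j}\le\frac{8\kappa\sigma^2}{\mu nT}$. ∎

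The case $n=1$, $J=\lfloor T/4\rfloor$, $x=x_{\rm init}$ will be called a *solo run*. It uses at most $T/2$ calls, and by (2) its expected error is at most $9\kappa\sigma^2/(\mu T)$.

Algorithm 1 performs many gradient steps per round. The workers evaluate their batches at random points near the current iterate, and the server follows a descent path using the evaluations that lie close to it.

The first round needs an extra device. A P-L function can have a continuum of minimizers, so workers that have not yet communicated may end up far apart. We make them agree by rounding every local iterate to a shared random lattice. This rounding is borrowed from replicable learning (Impagliazzo et al., 2022).

Let $K=3000\kappa^2(30\kappa^{3/2})^m$, and consider a team of $n$ workers with $M=n/K\ge4^R$. For $t\in\mathbb Z$ and $1\le k\le R$, set
$$h_t=\frac{300m\kappa^{3/2}\sigma}{L\sqrt T}\beta^{t/2},\qquad A_0=1,\qquad A_k=A_{k-1}^\theta(4^{k-R}M)^{1-\theta}.$$
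By induction, $A_{k-1}\le A_k\le4^{k-R}M$. For $0\le k\le R$, let $t_k$ be the largest integer with $\beta^{-t_k}\le A_k$, so that $\beta^{-t_k}\ge A_k/2$. Put
$$r_k=21\kappa^{3/2}h_{t_{k-1}},\qquad b_k=\lceil2^{k-R}T/16\rceil,\qquad B_k=\lceil128\kappa\,4^{R-k}A_k\rceil.$$
Let $I_k=\{t_{k-1},\dots,t_k-1\}$, and add $t_R$ to $I_R$. Finally, let $Q_t$ round to the nearest point of the lattice $\frac{4h_t}{\sqrt m}(\mathbb Z^m+\omega_t)$. The shifts $\omega_t$ are independent, uniform on $[0,1)^m$, and shared by the team. Rounding moves a point by at most $2h_t$.

> **Algorithm 1** (one team, $R$ rounds)
>
> 1. Each worker sets $y_{-J}=x_{\rm init}$, with $J=\lfloor T/8\rfloor$. For $t=-J,\dots,-1$, it computes the mean $\bar g$ of $\lceil T\beta^{|t|/2}/(32\kappa)\rceil$ stochastic gradients at $y_t$ and sets $y_{t+1}=Q_t(y_t-\bar g/L)$. Its *center* is $y_0$. Worker 1 sends its center in round 1, and this is $x_0$.
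> 2. For $k=1,\dots,R$:
>    - Fix disjoint groups of workers other than worker 1, with one group of size $\lceil4B_k(r_k/h_t)^m\rceil$ for each $t\in I_k$.
>    - Each group member draws $z$ uniformly from the ball of radius $r_k$ about its center. It sends $z$ and the mean of $b_k$ stochastic gradients at $z$.
>    - For $t\in I_k$ in increasing order, the server selects the first $B_k$ members of group $t$ with $\|z-x_t\|\le h_t$, and **aborts** if there are fewer. It averages their gradients to get $\hat g_t$ and sets $x_{t+1}=x_t-\hat g_t/L$.
>    - Every worker takes $x_{t_k}$ as its new center.
> 3. **Return** $x_{t_R}$ if $\|\hat g_{t_R}\|\le5\sqrt\kappa Lh_{t_R}$. Otherwise **abort**.

Each worker makes at most $T/4+T/8+R\le T/2$ calls, because $R\le\log N\le T/32$. The number of group members in round $k$ is at most
$$5B_k\sum_{t\le t_k}\Big(\frac{r_k}{h_t}\Big)^m\overset{(a)}\le2580\kappa^2(30\kappa^{3/2})^m\,4^{R-k}A_k\Big(\frac{A_k}{A_{k-1}}\Big)^{m/2}\overset{(b)}=0.86\,n.$$
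Here (a) sums a geometric series and uses $\beta^{t_{k-1}-t_k}\le2A_k/A_{k-1}$, and (b) is the definition of $A_k$. So the groups fit in the team.

**Lemma 3.** Algorithm 1 aborts with probability at most $1/4$, and
$$\mathbb E\big[(f(x_{t_R})-f^*)\mathbf 1\{\text{no abort}\}\big]\le\frac{7\cdot10^6\,m^2\kappa^4\,2^m\sigma^2}{\mu T\,M^{1-\theta^R}}.$$

*Proof.* **An invariant.** Suppose $f(x)-f^*\le4\kappa Lh_t^2$ and $\|e\|\le2h_t$. Lemma 1 and Fact 1 (in the Supplement) give
$$f(x^+)-f^*\le4\kappa Lh_{t+1}^2,\qquad\|\nabla f(x)\|\le3\sqrt\kappa Lh_t,\qquad\|x^+-x\|\le5\sqrt\kappa h_t.\tag{3}$$
Let $\bar y_t$ be the sequence of step 1 computed with exact gradients and the same shifts. By (2),
$$4\kappa Lh_{-J}^2\ge\frac{\sigma^2}{\mu T}e^{T/(32\kappa)}\ge\Delta.$$
So (3) yields $f(\bar y_0)-f^*\le4\kappa Lh_0^2$.

**Agreement.** Suppose $y_t=\bar y_t$. The two points to be rounded are independent of $\omega_t$, and their difference $\delta$ satisfies $\mathbb E\|\delta\|\le\frac\sigma L\sqrt{32\kappa/T}\,\beta^{-|t|/4}$. A union bound over coordinates shows that they round differently with probability at most
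$$\frac{\sqrt m\,\mathbb E\|\delta\|_1}{4h_t}\le\frac{m\,\mathbb E\|\delta\|}{4h_t}\le\frac{\beta^{|t|/4}}{200\kappa}.$$
Summing over $t$ gives $\Pr(y_0\ne\bar y_0)\le1/25$. Let $\mathcal E$ be the event that $x_0=\bar y_0$ and $\Pr(y_0=\bar y_0\mid\omega)\ge1/2$. By Markov's inequality, $\Pr(\mathcal E^c)\le3/25$.

**Server steps.** Reveal the shifts, then the run of worker 1, and then the groups one step at a time. For $t\in I_k$, let $\xi_t$ be the mean oracle noise of the selected workers. Selection depends only on locations. Given the past and those locations,
$$\mathbb E\|\xi_t\|^2\le\frac{\sigma^2}{B_kb_k}\le\frac{2^{k-R}\beta^{t_k-t}}{10^5\kappa}L^2h_t^2,\qquad\|\hat g_t-\nabla f(x_t)\|\le Lh_t+\|\xi_t\|.\tag{4}$$

Call step $t$ *good* if enough workers are found and $\|\xi_t\|\le Lh_t$. Suppose that $\mathcal E$ holds and all earlier steps are good. Then (3) applies to those steps, so $\|x_t-x_{t_{k-1}}\|\le20\kappa^{3/2}h_{t_{k-1}}$. Hence the ball of radius $h_t$ about $x_t$ lies in the ball of radius $r_k$ about $x_{t_{k-1}}$.

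Conditionally on the past, the members of group $t$ therefore land in the small ball independently, each with probability at least $\frac12(h_t/r_k)^m$. The factor $\frac12$ accounts for their centers in round 1. The count has mean at least $2B_k$, so by Chebyshev's inequality it falls below $B_k$ with probability at most $2/B_k$.

We have $|I_k|\le2\kappa\log A_k+1\le2\kappa A_k$. Using (4) for the noise, the probability that $\mathcal E$ fails or some step is not good is at most
$$\frac3{25}+\sum_{k=1}^R\Big(\frac{4^{k-R}}{32}+\frac{2\cdot2^{k-R}}{10^5}\Big)<\frac14.$$
Outside this event, (3) and (4) show that the final test is passed.

**Error.** Whenever the test is passed, $\|\nabla f(x_{t_R})\|\le6\sqrt\kappa Lh_{t_R}+\|\xi_{t_R}\|$. By Assumption 2 and (4), the expectation in the lemma is at most
$$37\kappa L^2h_{t_R}^2/\mu\le74\kappa L^2h_0^2/(\mu A_R).$$
The claim follows because
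$$\log A_R=(1-\theta)\sum_{j<R}\theta^j(\log M-j\log4)\ge(1-\theta^R)\log M-m\log2.\qquad∎$$

The server can see an abort. Smaller backup teams therefore turn Lemma 3 into a bound in expectation at constant cost.

**Theorem 1.** Let $\Lambda=10^8m^2\kappa^415^mK$, so that $\log\Lambda=O(m\log2\kappa)$. For every $R\ge1$, there is an $R$-round algorithm with at most $T/2$ calls per worker whose output satisfies
$$\mathbb E[f(\hat x)-f^*]\le\Lambda\,N^{\theta^R}\frac{\sigma^2}{\mu NT}.$$

*Proof.* Form disjoint teams $u=0,\dots,U-1$ of sizes $n_u=\lfloor N/2^{u+1}\rfloor$, continuing as long as $n_u\ge4K$. Let $M_u=n_u/K$. The teams run Algorithm 1 simultaneously and independently, team $u$ with $R_u=\min\{R,\lfloor\log_4M_u\rfloor\}$ rounds. One remaining worker performs a solo run. Output the result of the lowest-numbered team that does not abort, or the solo result if there is none.

If $R_u<R$, then $\theta^{R_u}\log M_u\le3R_u\theta^{R_u}\le2m$. So in all cases
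$$M_u^{\theta^{R_u}-1}\le e^{2m}\,2^{u+2}K\,N^{\theta^R-1}.$$
All teams before $u$ abort with probability at most $4^{-u}$, independently of team $u$. Since $\sum_u4^{-u}2^{u+2}\le8$ and $2e^2<15$, Lemma 3 shows that the teams contribute at most $0.56$ times the claimed bound.

The solo result is used with probability at most $4^{-U}\le10K/N$. It contributes at most $90K\kappa\sigma^2/(\mu NT)$, which fits in the remainder. ∎

A few ordinary parallel steps remove the factor $\Lambda$ and give the main result.

**Theorem 2.** There is an algorithm with at most $T$ calls per worker and
$$\mathbb E[f(\hat x)-f^*]\le\frac{17L\sigma^2}{\mu^2NT}$$
whose number of rounds is at most
$$\left\lceil\frac{\log(1+\frac{\log N}m)}{\log(1+\frac2m)}\right\rceil+\big\lceil\kappa\min\{m+\log\Lambda,\ \log N\}\big\rceil.$$

*Proof.* Call the two summands $R_0$ and $J$. Then $N^{\theta^{R_0}}\le e^m$, and $J\le T/4$ by (2).

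If $\Lambda e^m\le N$, start with Theorem 1 for $R_0$ rounds. Otherwise start with a solo run and broadcast its result. In both cases, continue with Lemma 2 for $n=N$ and $J$ steps. The first term in Lemma 2 is then at most $9\kappa\sigma^2/(\mu NT)$ in expectation, and the second is $8\kappa\sigma^2/(\mu NT)$. ∎

**Remark 1.** The count does not depend on $T$ and is always $O(\kappa\log N)$. It is $o(\kappa\log N)$ when $m\log2\kappa=o(\log N)$. The algorithm takes $L$, $\mu$ and $\sigma$ as inputs, whereas that of Yu and Jin does not need $\sigma$.

## 3 Lower Bounds on Communication

We compare the true run of an algorithm with a run in which one secret is released per round. We may allow every worker exactly $T$ queries in each round and let the workers exchange all their data, since this only helps the algorithm.

**Lemma 4.** Let $f$ be determined by independent secrets $v_1,v_2,\dots$, and let $G_k$ be a vector field determined by $v_1,\dots,v_k$. Under $\mathbb Q$, queries are answered by $\nabla f(x)+\mathcal N(0,\varsigma^2I)$. Under $\mathbb P$, the queries of round $k$ are answered by $G_k(x)+\mathcal N(0,\varsigma^2I)$.

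Suppose that each query $x$ of round $k$ satisfies $\mathbb E_{\mathbb P}\|\nabla f(x)-G_k(x)\|^2\le\delta_k$, and that $NT\sum_k\delta_k\le\varsigma^2/4$. Then the two joint laws of the secrets and the output are within total variation distance $1/4$.

*Proof.* Condition on the secrets and the seed. By Fact 3, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le NT\sum_k\delta_k/(2\varsigma^2)\le1/8$. Apply Pinsker's inequality. ∎

The next proof uses nested perturbations, in the spirit of Duchi et al. (2018). Local steps are handled by bounding the posterior density available to a single worker.

**Theorem 3.** Let $\kappa\ge2$ and $\Delta\ge\sigma^2/(\mu T)$. For every $R$-round algorithm, there is a $\mu$-strongly convex instance satisfying Assumptions 1–2 on which
$$\mathbb E[f(\hat x)-f^*]\ge C^{-\min\{R,m\}}N^{\theta^R}\frac{\sigma^2}{\mu NT}.$$

*Proof.* Translate and rescale so that $x_{\rm init}=0$, $\sigma=1$ and $\mu=2/3$. Take $\varsigma^2=1/m$.

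Fix a smooth $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Let $p_{v,r}(y)=\chi(\|y\|^2/r^2)\langle v,y\rangle$. Differentiating gives $\|\nabla p_{v,r}\|\le a\|v\|$ and $\|\nabla^2p_{v,r}\|\le a\|v\|/r$, for an absolute constant $a\ge2$. Set
$$D=37ea^2,\quad w_k=2^{k-R-1},\quad\gamma_0=N,\quad\gamma_k=\frac{\gamma_{k-1}^\theta w_k^{1-\theta}}{4D},\quad r_k^2=\frac{\gamma_k}{NT}.$$
Unrolling the recursion and using $(1-\theta)\sum_{j<R}(j+1)\theta^j\le\sum_{j<R}\theta^j$ gives
$$\gamma_R\ge N^{\theta^R}(8D)^{-\min\{R,(m+2)/2\}}.$$
It therefore suffices to prove an error of at least $\gamma_R/(CNT)$.

Suppose first that $\gamma_R<1$. Take $f=\frac12\|x-v\|^2$ with $v$ uniform on $\{\pm(16mNT)^{-1/2}\}^m$, and use the original budget of $NT$ calls. Flipping one sign changes the law of the answers by KL divergence at most $1/8$. So each sign is guessed wrongly with probability at least $3/8$, and the expected error is at least $3/(256NT)$.

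Now suppose $\gamma_R\ge1$. Then every $\gamma_k\ge1$, and so $r_k\le r_{k-1}/4$.

**The instance.** Start from $f_0=\frac12\|x\|^2$ and $z_0=0$. Given $\|v_k\|\le r_{k-1}/(3a)$, define
$$f_k(x)=f_{k-1}(x)-p_{v_k,r_{k-1}}(x-z_{k-1}),\qquad z_k=z_{k-1}+v_k,\qquad f=f_{R+1}.$$
For $k\le R$, let $\mathcal B_k$ be the ball of radius $r_k$ about $z_k$. By induction, these balls are nested, and $f_k=\frac12\|x-z_k\|^2+\text{const}$ on $\mathcal B_k$.

It follows that $\frac23I\preceq\nabla^2f\preceq\frac43I$, the minimizer is $z_{R+1}$, and $f(0)-f^*\le r_0^2\le\Delta$. Moreover, $\nabla f-\nabla f_k$ vanishes outside $\mathcal B_k$ and has norm at most $\sum_{j\ge k}r_j/3\le r_k/2$.

For $k\le R$, draw $v_k$ from $\mathcal N(0,\frac{r_{k-1}^2}{36a^2m}I)$ conditioned on $\|v_k\|\le r_{k-1}/(3a)$. This event has probability at least $3/4$. Let $v_{R+1}=\pm\frac{r_R}{3a}e_1$ with a uniform sign. We apply Lemma 4 with $G_k=\nabla f_k$.

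**Few queries reach $\mathcal B_k$.** Work under $\mathbb P$. Fix a worker in round $k$, and condition on the seed, the earlier rounds and $v_1,\dots,v_{k-1}$. None of these depends on $v_k$.

Temporarily give $v_k$ its unconditioned Gaussian law. Each answer to this worker is an affine function of $v_k$ plus Gaussian noise, and the linear part has norm at most $a$. Before any of its queries, the posterior of $v_k$ is thus Gaussian with precision matrix at most
$$\big(36a^2m/r_{k-1}^2+a^2mT\big)I\preceq\big(37a^2m/r_{k-1}^2\big)I.$$
Multiply the largest value of this density by the volume bound in Fact 2, and then restore the conditioning. Each query $x$ satisfies
$$\mathbb P(x\in\mathcal B_k)\le\pi_k:=\tfrac43(D\gamma_k/\gamma_{k-1})^{m/2}.$$
The definition of $\gamma_k$ gives $m\gamma_k\pi_k=m2^{-m}w_k/(3D)\le w_k$. Since $\sum_kw_k\le1$, Lemma 4 applies with $\delta_k=r_k^2\pi_k/4$.

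Under $\mathbb P$, the pair $(\hat x,z_R)$ is independent of $v_{R+1}$. So $\|\hat x-z_{R+1}\|\ge r_R/(3a)$ with probability at least $1/2$. Under $\mathbb Q$ this probability is at least $1/4$, and the expected error is at least $r_R^2/(108a^2)$. Some fixed choice of the secrets attains this average. ∎

The next theorem uses non-convex instances to show that the second term in Theorem 2 is also needed.

**Theorem 4.** There is an absolute constant $C_0\ge18$ with the following property. Let $\kappa\ge C_0$, $\Delta\ge\sigma^2/(\mu T)$, and $\nu:=\min\{m,\log N\}\ge C_0\log^2\kappa$. For every algorithm with
$$R\le\frac{\kappa\nu}{(\log\kappa)^{C_0}}$$
rounds, there is an instance satisfying Assumptions 1–2 on which $\mathbb E[f(\hat x)-f^*]\ge\kappa\cdot\frac{L\sigma^2}{\mu^2NT}$.

*Proof.* See Supplement 5.2–5.4. ∎

Let $R^*$ be the least number of rounds with which the worst-case expected error can be made at most $17L\sigma^2/(\mu^2NT)$.

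**Corollary 1.** Assume (2), $\kappa\ge2$, $N\ge3$ and $\Delta\ge\sigma^2/(\mu T)$. Put $S=m\log(1+\frac{\log N}m)$.

1. For fixed $m$ and $\kappa$, the minimax error with $R$ rounds is $\Theta(N^{\theta^R}\sigma^2/(\mu NT))$, uniformly in $R$, $N$ and $T$. Moreover, $R^*=\frac{\log\log N}{\log(1+2/m)}+O(1)$.
2. For fixed $\kappa$, $R^*=\Theta(S)$, uniformly in $m$ and $N$.
3. If $\nu\ge C\log^22\kappa$, then
$$\frac1C\Big(S+\frac{\kappa\nu}{(\log2\kappa)^C}\Big)\le R^*\le C\big(S+\kappa\nu\log2\kappa\big).$$

*Proof.* The upper bounds follow from Theorems 1 and 2, together with $\nu=O(S)$. Theorem 3 gives the error bound in part 1. It also gives
$$\theta^{R^*}\log N\le C\min\{R^*,m\}+\log(17\kappa),$$
which completes part 1.

In part 2, the last term is a constant. In part 3, it is at most $\min\{m,\log N/(2e^2)\}$. In both cases we argue as follows. If $R^*\le m$, then $\theta^{R^*}\ge e^{-2}$, so $S\le\log N=O(R^*)$. If $R^*>m$, then $\frac{\log N}m=O(e^{2R^*/m})$, so again $S=O(R^*)$.

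The remaining term in part 3 comes from Theorem 4 when $\kappa\ge C_0$, and it is $O(S)$ otherwise. ∎

## 4 Conclusion

Under the P-L condition, the number of rounds needed for linear speedup grows like $\kappa\log N$, up to powers of $\log\kappa$, until $\log N$ reaches the dimension. Beyond that point it grows only doubly logarithmically in $N$, at a rate that does not depend on $\kappa$. The powers of $\log\kappa$ in Corollary 1 remain open, as does the dependence on $\kappa$ when $m$ or $\log N$ is below $\log^2\kappa$.

## 5 Supplement

### 5.1 Basic Facts

**Fact 1.** If $\phi\ge0$ has an $H$-Lipschitz gradient on the whole space, then $\|\nabla\phi\|^2\le2H\phi$.

This follows by evaluating $\phi$ after a gradient step of size $1/H$.

**Fact 2** (see Ball, 1997). A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $x\neq0$, then $\Pr(\langle x,u\rangle\ge\|x\|/2)\le e^{-n/8}$.

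**Fact 3.** Consider two laws for a sequence of adaptively chosen observations with noise $\mathcal N(0,\varsigma^2I)$. Let $d_i$ be the difference between the conditional means at step $i$. The KL divergence is $\sum_i\mathbb E\|d_i\|^2/(2\varsigma^2)$, with the expectation under the first law. If there are at most $T$ steps and $\|d_i\|\le g$, then the likelihood ratio has second moment at most $e^{Tg^2/\varsigma^2}$ under the second law.

Both claims follow from the formulas for one Gaussian observation by successive conditioning.

### 5.2 A Recursive Construction

We build a valley that can be followed only by learning a long sequence of random *keys* in order. Chains of hidden directions are standard (Carmon et al., 2020), but they spend one dimension on each link, and our chain may be much longer than $m$. We therefore reuse coordinates recursively. Ou et al. (2026) use recursively nested paths with hidden exits for sequential stationarity bounds in fixed dimension. Here we also need a global P-L inequality and an exponentially small chance of skipping any link. Notation from here on is local to the proof of Theorem 4.

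**Clipping.** Fix a smooth concave $\eta$ with $\eta(t)=t$ for $t\le1$ and $\eta$ constant on $[2,\infty)$. Write $[v]_E=E\eta(v/E)$. Then $\min\{v,E\}\le[v]_E\le2E$. For $v\ge2E$, the value $[v]_E$ does not depend on $v$, and we say the clip is *saturated*. Comparing derivatives in $t$ gives
$$1-\eta'\le\partial_E[v]_E=\eta-t\eta'\le2(1-\eta'),\qquad t=v/E.\tag{5}$$

**Keys.** Let $x_0,x_1,\dots\in\mathbb R^n$ be *registers*. At level $j$, write $X=(x_0,\dots,x_j)$ and $q_j=\frac12\|X\|^2$, with $q_{-1}=0$. A key is a unit vector $u$ assigned to some register $i$. We say that $X$ *matches* $u$ if $\langle x_i,u\rangle\ge\frac12\max\{\|x_i\|,1\}$. Failing to match is an open condition, and it implies
$$\tfrac12\|x_i-ru\|^2\ge r^2/8\quad\text{for all }r\ge1.\tag{6}$$

**Blocks.** Choose $a_{-1}\in[10^5,10^7]$ and set $a_j=a_{j-1}^2/1000$. Fix a smooth nondecreasing $\varphi$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

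A block of level $j\ge0$ is a function $V_j(X,s)$, where the scalar $s\in[0,8a_j]$ is called time. Abbreviate $a=a_j$ and $a^-=a_{j-1}$. Time is divided into eight phases of length $a$, and phase $i$ has the ramp $\varphi_i(s)=\varphi(s/a-i+1)$. Define
$$E=1+2s+\tfrac1{32}a^2\varphi_5+\tfrac{63}{32}a^2\varphi_8,\qquad A=1+2s+2a^2\varphi_1,$$
$$v=\tfrac12\|x_j-z(s)\|^2+W,\qquad Y=[v]_E,\qquad P=q_j-[q_j]_A,\qquad V_j=Y+P.$$

The function $W$ equals $q_{j-1}$ except in phase 3 when $j\ge1$. In that phase it runs through $\lfloor a/(8a^-)\rfloor$ consecutive blocks of level $j-1$, each with fresh keys, and equals $q_{j-1}$ for any remaining time.

The path $z$ starts at $0$ and is constant except for the following moves. Each move is along a segment and follows the ramp of the phase named.

- In phase 2, $z$ moves to $a^-u$, where $u$ is a fresh key of register $j$.
- In phase 6 of each sub-block, $z$ moves from $a^-u$ to $a^-u'$, where $u'$ is a fresh key of register $j$.
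- In phase 4, $z$ moves from $a^-u$ to $au$, where $u$ is the last key.
- In phase 7, $z$ returns to $0$.

Number all keys, including those of sub-blocks, in order of appearance. Their number satisfies $K_0=1$ and $K_j=1+\lfloor a/(8a^-)\rfloor(K_{j-1}+1)$. By induction,
$$a_j/(16^ja_0)\le K_j\le a_j.\tag{7}$$

**Lemma 5.** There are $B_j,H_j\in[2,C^{j+1}]$ such that, for every choice of keys:

1. $V_j=q_j$ near $s=0$ and $s=8a$, and we extend it by $q_j$ to all $s$. The extension is smooth, satisfies $V_j\ge\max\{0,q_j-6a^2\}$, and has Hessian norm at most $H_j$.
2. $\partial_sV_j+B_j\|\nabla_XV_j\|\ge2\min\{V_j,1\}$ and $\|\nabla_XP\|\le\|\nabla_XV_j\|$. Where $V_j<1$, we have $V_j=v$ and $\partial_sV_j\le B_j\|\nabla_XV_j\|$.
3. In phase 6, $V_j\ge a^2/32$ unless $X$ matches the last key.
4. Suppose two key sequences share their first $k\ge1$ keys, and $X$ matches no key of index at least $k$ in either sequence. Then they give the same value $V_j(X,s)$ for every $s\le6a$.

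*Proof.* We use induction on $j$. For $j=0$ we have $W=0$, and we take $B_{-1}=H_{-1}=2$.

The definitions give $1\le E\le A\le3a^2$ and $E'\ge2$. In phases 1–4 we have $E\le9a$, and in phases 1–7 we have $E\le a^2/16$. Since $\varphi'\le C\sqrt\varphi$ by Fact 1,
$$E'\le C\sqrt E,\quad A'\le C\sqrt A,\quad|E''|+|A''|+\|z'\|\le C,\quad\|z''\|\sqrt E\le C.\tag{8}$$
For the last bound, $\|z''\|\le C/a^-$ and $\sqrt E\le a^-$ in phase 3, while $\|z''\|\le C/a$ in the other phases.

**Part 1.** Near both ends, $E=A$ and $v=q_j$, so $V_j=q_j$. The lower bound follows from $Y,P\ge0$ and $[q_j]_A\le2A$.

On $\{v\le2E\}$, Fact 1 for $W$ and (8) give $\|\nabla v\|^2\le CH_{j-1}E$ and $\|\nabla^2v\|\le CH_{j-1}$. The map $(v,E)\mapsto[v]_E$ has first derivatives $O(1)$ and second derivatives $O(1/E)$, and it ignores $v$ outside this set. The chain rule and (8) give $\|\nabla^2Y\|\le CH_{j-1}$. In the same way, $\|\nabla^2P\|\le C$.

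**Part 2.** Let $B_j=B_{j-1}+C$ with $C$ large, and write $\mathcal Dh=\partial_sh+B_j\|\nabla_Xh\|$. The norm $\|\nabla_Xv\|$ is at least each of $\|x_j-z\|$ and $\|\nabla_XW\|$. By induction,
$$\mathcal Dv\ge2\min\{W,1\}+2\|x_j-z\|\ge2\min\{v,1\}.$$
Likewise, $\partial_sv\le B_j\|\nabla_Xv\|$ where $v<1$, and on that set $Y=v$. Where $v\ge1$, we have $Y\ge1$, and (5) gives
$$\mathcal DY\ge2\eta'+E'(1-\eta')\ge2.$$

The function $P$ and its gradient vanish unless $q_j>A$. On that set, (5) and (8) give
$$\mathcal DP\ge\big(1-\eta'(q_j/A)\big)\big(B_j\sqrt{2q_j}-2A'\big)\ge0.$$

It remains to combine $Y$ and $P$ where $q_j>A$. In phases 1 and 8, $v=q_j$, so $Y\ge1$ and both $X$-gradients are nonnegative multiples of $X$. In phases 2–7, $q_j>2a^2$. Using $\|z\|\le a$ and part 1 for $W$,
$$v\ge q_j/2-a^2/2-6(a^-)^2\ge2E,\tag{9}$$
so $Y\ge1$ and $\nabla_XY=0$. Hence $\|\nabla_XV_j\|=\|\nabla_XY\|+\|\nabla_XP\|$ everywhere, and $P=0$ wherever $Y<1$. This proves part 2.

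**Part 3.** Here $z=au$, where $u$ is the last key. If $X$ does not match $u$, then (6) gives $v\ge a^2/8\ge2E$. So $V_j\ge E\ge a^2/32$.

**Part 4.** The function $P$ does not depend on the keys, and neither does $Y$ when its clip is saturated. If no key of index greater than $k$ has appeared by time $s$, there is nothing to prove. Otherwise $s$ lies in phases 3–6, and there are three cases.

- *A sub-block is in its phase 6.* The newest key has index greater than $k$, so the last key of that sub-block has index at least $k$. By part 3, $W\ge(a^-)^2/32\ge18a\ge2E$. The clip is saturated for both sequences.
- *No sub-block is in phase 6, and $z=ru$ for a key $u$ of index at least $k$.* We have $r\ge a^-$ in phases 3–4 and $r=a$ in phases 5–6. By (6), $v\ge r^2/8\ge2E$. The clip is again saturated for both sequences.
- *No sub-block is in phase 6, and $z=ru$ for a key $u$ of index less than $k$.* A newer key has appeared, so $s$ lies in phases 1–5 of a sub-block that contains key $k$. The two sequences give the same $z$, and by induction the same $W$. ∎

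### 5.3 From a Block to a P-L Function

By choosing $a_{-1}$, any $a\ge10^7$ can be written as $a_J$ with $2^J\le\log a$. Factors $C^{J+1}$ are then at most $(\log a)^C$. Let $w=(X,s)\in\mathbb R^d$, where $d=(J+1)n+1$.

**Lemma 6.** There are $1\le H\le(\log a)^C$ and $\rho,\Gamma\in[a,a(\log a)^C]$ such that every sequence of $K_J$ keys defines a function $\Phi\ge0$ on $\mathbb R^d$ with these properties:

1. $\nabla\Phi$ is $H$-Lipschitz, $\Phi\le\Gamma\|\nabla\Phi\|^2$, and $\Phi(0)\le4a$.
2. $\Phi=\frac12\|w\|^2$ for $\|w\|\ge2\rho$.
3. There is a point $w^*$ with $1<\|w^*\|\le\rho-1$ such that $\Phi=\frac12\|w-w^*\|^2$ on the closed unit ball about $w^*$. Every point of this ball matches the last key. Outside it, $\Phi\ge\frac12$.
4. Two key sequences as in Lemma 5(4) give the same $\nabla\Phi(X,s)$ for every $s$.

*Proof.* Write $V=V_J$, $B=B_J$ and $s_0=3a+2$. Define $\psi$ by $\psi(s_0)=0$ and
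$$\psi'(s)=\begin{cases}s-1,&s\le0,\\-1,&0\le s\le s_0-1,\\s-s_0,&s\ge s_0-1.\end{cases}$$
Let $\tau$ be smooth, with $\tau(s)=s$ for $s\le s_0+1$, $\tau$ constant for $s\ge s_0+2$, $0\le\tau'\le1$ and $|\tau''|\le C$. Put
$$F(X,s)=V(X,\tau(s))+\psi(s).$$

During $[s_0-1,s_0+2]$, no ramp is moving. There $v=\frac12\|X-X^*\|^2$, where $X^*=(0,\dots,0,a_{J-1}u)$ and $u$ is the last key. Also $|\partial_sV|\le C$ there, so $\nabla F$ is $CH_J$-Lipschitz.

Let $w^*=(X^*,s_0)$. On the set $\Omega=\{|s-s_0|\le1,\ V<1\}$, we have $F=\frac12\|w-w^*\|^2$. This set contains the unit ball about $w^*$, whose points match $u$ by (6). Outside that ball, $F\ge\frac12$.

We claim that outside $\Omega$,
$$(B+1)\|\nabla F\|\ge\max\{1,|\psi'|\}.\tag{10}$$
For $s\le0$ this holds because $\nabla F=(X,s-1)$. The other cases follow from Lemma 5(2):

- If $0\le s\le s_0+1$ and $V\ge1$, then $\partial_sF+B\|\nabla_XF\|\ge1$.
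- If $0\le s\le s_0-1$ and $V<1$, then $-\partial_sF+B\|\nabla_XF\|\ge1$.
- If $s\ge s_0+1$, then $\partial_sF+B\|\nabla_XF\|\ge\psi'\ge1$.

Next we bound $F$ from above. The function $P$ is convex in $X$ and vanishes at $X=0$, so $P\le\|X\|\|\nabla_XF\|$. Since $Y\le18a$, we get $V\le18a+\|X\|\|\nabla_XF\|$, and this also holds for $s\le0$. Moreover, $\psi\le4a+(\psi')^2/2$. Together with (10), these bounds give, for any $\rho\ge a$,
$$F\le C\rho B^2\|\nabla F\|^2\quad\text{on }\|w\|\le\rho.\tag{11}$$
On $\Omega$, (11) is immediate.

Now let $p=F-\frac12\|w\|^2$. For $\|X\|\ge4a$ and $s\ge0$, both clips are saturated, by (9) or because $v=q_J$. So $V-q_J$ is a constant multiple of $E-A$ and has gradient $O(a)$. For $\|X\|\le4a$, we have $V\le9a^2$, and Fact 1 bounds its gradient. Also $|\psi'-s|\le4a$. Hence $\|\nabla p\|\le\rho/100$ everywhere, for $\rho=C\sqrt{H_J}\,a$. Finally, $0\le p(0)\le4a$.

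Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Define
$$\Phi=\tfrac12\|w\|^2+\chi(\|w\|/\rho)\,p.$$
Then $\nabla\Phi$ is $CH_J$-Lipschitz, and $\Phi=F$ on $\|w\|\le\rho$. For $\|w\|\ge\rho$, the bounds on $p$ give $\|\nabla\Phi\|\ge0.9\|w\|$ and $\frac14\|w\|^2\le\Phi\le\|w\|^2$. With (11), this proves parts 1–3.

Part 4 follows from Lemma 5(4), because $\tau<6a$ and failing to match is an open condition. ∎

### 5.4 Proof of Theorem 4

**Parameters.** Choose $a=\kappa/(\log\kappa)^C$ so that $2\Gamma H\le\kappa$ in Lemma 6. Set
$$n=\Big\lfloor\frac{\nu-1}{J+1}\Big\rfloor,\qquad\lambda=\frac1{2\rho},\qquad I=\Big\lfloor\frac n{128\log(2\rho)}\Big\rfloor.$$
Then $d\le m$ and $n\le\log N$. By taking $C_0$ large, we can make $n/\log\kappa$ exceed any given constant. By (7), we can also ensure $R<IK_J$, and we have $IK_J\le na$. It suffices to work in $\mathbb R^d$, since the other coordinates can carry a noiseless term $\frac12\|\cdot\|^2$.

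**The instance.** Draw $I$ copies $\Phi_1,\dots,\Phi_I$ from Lemma 6 with independent uniform keys, and number the keys consecutively. Start with $f_1=\Phi_1$. Given $f_i$ with minimizer $c_i$, obtain $f_{i+1}$ by replacing $f_i$ on the ball of radius $\lambda^{i-1}$ about $c_i$ with
$$\lambda^{2i}\,\Phi_{i+1}\big((w-c_i)/\lambda^i\big).$$
By Lemma 6(2–3), values and gradients agree on the boundary. The rescaling preserves both the smoothness and the P-L inequality in Lemma 6(1).

Thus $f=f_I$ has minimum $0$ and satisfies our assumptions with $L=H$ and $\mu=H/\kappa$. Also $\|\nabla f(w)-w\|\le g:=4H\rho$ everywhere. The algorithm starts at $0$. We use Gaussian noise with
$$\varsigma^2=g^2NTe^{-n/32}\ge g^2T,\qquad\sigma^2=d\varsigma^2.$$
Then $f(0)\le4a\le\sigma^2/(\mu T)$. Rescaling the argument and the value of $f$ gives any prescribed $L$ and $\sigma$. It preserves $\kappa$, the inequality $f(0)\le\sigma^2/(\mu T)$, and the ratio of the error to $L\sigma^2/(\mu^2NT)$.

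**One key per round.** We measure matching in the coordinates of the copy that contains the key. These coordinates depend only on earlier copies. Apply Lemma 4 with
$$G_k(w)=\mathbb E[\nabla f(w)\mid u_1,\dots,u_k].$$

Let $w$ be a query of round $k$ under $\mathbb P$, and let $f'$ be obtained from $f$ by resampling all keys after $u_k$. Suppose that, in both sequences, $w$ matches no key of index at least $k$ in the copy containing $u_k$. By Lemma 6(3), $w$ lies outside all later copies. Lemma 6(4) then gives $\nabla f(w)=\nabla f'(w)$.

The keys after $u_k$ are independent of $w$ and of the earlier keys. By Fact 2, each is matched with probability at most $e^{-n/8}$.

For $u_k$ itself, condition on the seed, the earlier rounds and the earlier keys. Compare the answers that this worker receives in round $k$ with answers whose mean is the query point. Under the latter law, its query is independent of $u_k$ and matches it with probability at most $e^{-n/8}$. By Fact 3, the likelihood ratio has second moment at most $e$. By the Cauchy–Schwarz inequality, $w$ matches $u_k$ under $\mathbb P$ with probability at most $2e^{-n/16}$. Therefore
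$$\mathbb E_{\mathbb P}\|\nabla f(w)-G_k(w)\|^2\overset{(a)}\le\mathbb E_{\mathbb P}\|\nabla f(w)-\nabla f'(w)\|^2\overset{(b)}\le4g^2\big(2e^{-n/16}+2ae^{-n/8}\big)\le16ag^2e^{-n/16},$$
where (a) is Jensen's inequality and (b) is a union bound using $K_J\le a$. The hypothesis of Lemma 4 holds because $64aR\le64na^2\le e^{n/32}$.

**The error.** Since $R<IK_J$, the very last key is independent, under $\mathbb P$, of the output and the other keys. So the output matches it with probability at most $e^{-n/8}\le1/4$.

By Lemma 4, the output fails to match that key under $\mathbb Q$ with probability at least $1/2$. On this event, Lemma 6(3) gives $f(\hat x)\ge\lambda^{2I}/2\ge e^{-n/64}/2$. Hence
$$\frac{\mathbb E[f(\hat x)]}{L\sigma^2/(\mu^2NT)}\ge\frac{e^{n/64}}{4\kappa^2dg^2}\ge\kappa.$$
The last step uses $g\le\kappa^C$, $d\le n^2$, and the fact that $n/\log\kappa$ is large. Some fixed choice of the keys attains this average. ∎
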